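# The Shape of the Time-Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-rate region of a memoryless network, introduced by Langberg and Effros, records the rates that can be delivered when each demand has its own decoding time. Unlike a capacity region, it need not be convex. We ask which sets can be time-rate regions of finite-alphabet networks under vanishing average error. We give a rule for combining codes, called *mixing*, that is valid in every network. The rule is complete: the mixtures of any nonempty finite set of points form the exact time-rate region of some network. Consequently, a closed set of bounded throughput can be approximated arbitrarily well by time-rate regions if and only if it is closed under mixing. We deduce that, with $K$ demands and fixed rates, any average of achievable decoding-time vectors becomes achievable when multiplied by $2K/(K+1)$, and that this constant is optimal. We also show that the expected decoding times of rateless codes, once doubled, can be met as fixed deadlines. No smaller factor works for all networks.

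## I. Introduction

The capacity region of a memoryless network is usually unknown, but something is always known about its shape. Two codes can share the channel in time, so the region is convex [1]. This fact needs no information about the channel, and it allows a capacity region to be described by weighted sum-rate bounds.

Langberg and Effros [2] extend capacity to networks whose receivers decode at different predetermined times. Their *time-rate region* $\mathcal T$ consists of the pairs $(\underline\sigma,\underline R)$ for which messages of $R_in$ bits can be delivered with each demand $d$ met after $\sigma_dn$ channel uses. The slice of $\mathcal T$ at fixed decoding times is convex. The slice $\Sigma_{\underline R}$ at fixed rates need not be, as they point out following [3], [4]. For example, a noiseless binary link delivers two $n$-bit messages at times $(n,2n)$ or $(2n,n)$, but not at times $(1.5n,1.5n)$.

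In this work we ask what takes the place of convexity. *Which sets can be time-rate regions, and how far from convex can they be?* We treat finite-alphabet networks with arbitrary relaying, feedback and side-information, under vanishing average error.

The answer is a single rule, which we call *mixing*. Given several codes, one scales each of them, keeps a subset of its demands, feeds it coded portions of the messages, and interleaves the runs in deadline order. Our results are as follows.

- **Mixing is valid and complete.** Every time-rate region is closed under mixing. For every nonempty finite set $G$ of time-rate pairs, some network achieves the mixtures of $G$ and nothing else.
- **The possible shapes.** A closed set of bounded throughput is approximable by time-rate regions, within every factor $1+\eta$ in time, exactly when it is closed under mixing. Equivalently, it is cut out by inequalities of an explicit form that is linear in the rates and in maxima of decoding times. The approximating networks may grow as $\eta\to0$.
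- **The distance from convexity.** With $K$ demands, $\frac{2K}{K+1}\operatorname{conv}\Sigma_{\underline R}\subseteq\Sigma_{\underline R}$. For the joint region, the corresponding factor is $\sum_i\frac{2K_i}{K_i+1}$, where $K_i$ receivers demand message $i$. Both constants are optimal. If reciprocals of decoding times are averaged, the worst-case factor is $\ln K+O(\ln\ln K)$.
- **Rateless codes.** Replacing deadlines by bounds on expected decoding times gains at most a factor of two. This factor is approached as $K$ grows.

Section II gives the model and Section III discusses earlier work. The characterization is proved in Section IV. Sections V and VI treat convexity and rateless codes. Section VII shows that broadcast channels do not realize all shapes, even with one message and two receivers. Section VIII concludes.

## II. Model

We use the model of [2]. Vectors are underlined, $[r]=\{1,\dots,\lfloor r\rfloor\}$, and $\log$ has base 2. A scalar added to a vector is added to every entry.

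### A. Network communication problem

A network $\mathcal N$ has finitely many nodes $v_j$ with finite input and output alphabets $\mathcal X_j,\mathcal Y_j$, and a memoryless channel $W(\underline y|\underline x)$. There are $k$ independent uniform messages $m_1,\dots,m_k$, and each node initially holds some of them.

A *demand* is a pair $d=(i,j)$ such that $v_j$ requires $m_i$. We write $D$ for the set of demands and $K=|D|$. Message $m_i$ occurs in $K_i\ge1$ demands, and no node demands a message that it holds. For a rate vector $\underline R$ and $d=(i,j)$, we put $R_d=R_i$. Networks with the same demand set may differ in their channels, sources and additional nodes.

### B. Time-rate region

At each step, the input of a node is a function of the messages it holds and its past outputs. In an $(\varepsilon,\underline\sigma,\underline R,n)$ code, $m_i$ ranges over $[2^{R_in}]$. For each demand $d=(i,j)$, node $v_j$ estimates $m_i$ from its messages and its first $\lfloor\sigma_dn\rfloor$ outputs. With probability at least $1-\varepsilon$, all estimates are correct. Negative rates are read as zero.

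**Definition II.1 ([2]).** Let $\Omega=\mathbb R_{>0}^D\times\mathbb R_{\ge0}^k$. The *time-rate region* $\mathcal T(\mathcal N)$ is the set of $(\underline\sigma,\underline R)\in\Omega$ such that, for all $\varepsilon,\delta>0$ and all large $n$, an $(\varepsilon,\underline\sigma+\delta,\underline R-\delta,n)$ code exists. Its slice at rate $\underline R$ is
$$\Sigma_{\underline R}(\mathcal N)=\{\underline\sigma:(\underline\sigma,\underline R)\in\mathcal T(\mathcal N)\}.$$

Throughout, "closed" means closed in $\Omega$. Decoding can always be postponed, and message sets can be shrunk by passing to random subsets and averaging. Hence $\mathcal T(\mathcal N)$ is closed.

A set $U\subseteq\Omega$ has *bounded throughput* if, for some $C$, all its points satisfy $R_d\le C\sigma_d$ for every $d$. By Fano's inequality, $\mathcal T(\mathcal N)$ has this property with $C=\max_j\log|\mathcal Y_j|$.

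### C. Rateless codes

In a *rateless code*, the encoders run indefinitely and may use common randomness. Demand $d=(i,j)$ is decoded at a time $\mathbf T_d$, which is a stopping time for the information available to $v_j$. The region $\mathcal T^{\rm rl}(\mathcal N)$ is defined as in Definition II.1, with the deadlines replaced by $\mathbb E\,\mathbf T_d\le(\sigma_d+\delta)n$.

### D. Further notation

For $A\subseteq D$, let
$$\sigma(A)=\max_{d\in A}\sigma_d,\qquad \sigma(\emptyset)=0.$$
The *level sets* of $\underline\sigma$ are the distinct nonempty sets $A_1\subset\dots\subset A_\Lambda=D$ of the form $\{d:\sigma_d\le s\}$. We write $\lambda(d)$ for the least $\lambda$ with $d\in A_\lambda$, so that $\sigma_d=\sigma(A_{\lambda(d)})$. Finally,
$$c\star U=\{(c\underline\sigma,\underline R):(\underline\sigma,\underline R)\in U\}$$
is the set $U$ slowed down by the factor $c$.

## III. Related work

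### A. Static broadcasting and completion times

Shulman and Feder [3], [4] determine the time-rate region of a broadcast channel with one common message. We use the two-receiver form stated in [2, Section III-A]. Let $C_1,C_2$ be the capacities of the channels to the two receivers. For $\sigma_1\le\sigma_2$, rate $R$ is achievable if and only if some input distribution satisfies
$$R\le\sigma_1I(\mathbf x;\mathbf y_1),\qquad R\le\sigma_1I(\mathbf x;\mathbf y_2)+(\sigma_2-\sigma_1)C_2. \tag{1}$$
The case $\sigma_2\le\sigma_1$ is symmetric.

Liu and Erkip [5] study $\Sigma_{\underline R}$, under the name *completion time region*, for two-user multiple-access channels and Gaussian broadcast and interference channels. They show by interleaving that it is the union of two convex pieces, one for each decoding order. Their argument is the closest precursor of mixing, but it does not combine codes with different decoding orders. For general networks, [2] derives an inner bound on $\mathcal T$ from standard capacity regions. We know of no earlier characterization of the possible regions, and no earlier sharp bound on their non-convexity.

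### B. Rateless codes

Musy [6] observes that variable-length coding gives no gain when all messages are decoded at one common time. He shows that it does give a gain on two-user multiple-access channels when the messages are decoded at separate times, even if these times have equal means. His scheme chooses at random between two decoding orders. We use the same idea for the lower bound in Theorem VI.1. The upper bound there limits the gain of every rateless scheme on every network.

### C. Scheduling and coding tools

The quadratic identity in the proof of Theorem V.1 is the one behind the single-machine scheduling polyhedron [7]. The number $2K/(K+1)$ is familiar as the competitive ratio of round robin [8], with the same extremal instance of equal jobs. The scheme of Section VI is modeled on the randomized stretching, or "slow motion," of fractional schedules [9]–[12]. Those works bound sums of completion times in explicit scheduling models. Here the codes are arbitrary and every deadline must be met simultaneously.

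We also use random binning [1], and independent copies of a network code under a random outer code, as in the stacked networks of [13].

## IV. A characterization of time-rate regions

We first define mixing and prove that it is valid. We then build a network on which nothing more is possible. The characterization follows from these two facts, a separation argument and a finite approximation.

**• Mixtures:** A *job* from $G\subseteq\Omega$ is a triple $(x,B,g)$ consisting of a scale $x>0$, a set of demands $B\subseteq D$, and a point $g\in G$. It stands for a code achieving $g$, used at blocklength $xn$ and only for the demands in $B$.

**Definition IV.1.** A point $(\underline\sigma,\underline R)\in\Omega$ is a *mixture* of $G$ if there is a finite, possibly empty, family of jobs $(x_t,B_t,(\underline\sigma^t,\underline R^t))$ from $G$ such that
$$\sum_t x_t\,\sigma^t(A\cap B_t)\le\sigma(A)\quad\text{for all }A\subseteq D, \tag{2}$$
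$$\sum_{t:\,d\in B_t}x_tR^t_d\ge R_d\quad\text{for all }d\in D. \tag{3}$$
The set of mixtures is $\operatorname{mix}(G)$. It contains $G$, and $G$ is *closed under mixing* if $\operatorname{mix}(G)=G$.

It suffices to check (2) on the level sets of $\underline\sigma$. Indeed, replacing a nonempty $A$ by the smallest level set containing it preserves the right side and cannot decrease the left side.

A single job with $B=D$ scales a point, postpones its deadlines, or lowers its rates. Several such jobs give ordinary time sharing, as well as convexity within a fixed decoding order. Mixing also allows coding across jobs.

**Example IV.1.** Consider one message of rate 1 and three receivers. Suppose the decoding times $(1,1,10)$, $(1,10,1)$ and $(10,1,1)$ are achievable. Use each point at scale $1/2$, keeping its two early receivers. Then (2) and (3) hold for the times $(\frac32,\frac32,\frac32)$. To realize this mixture, split the message into halves $a,b$ and let the three jobs carry $a$, $b$ and $a\oplus b$.

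**Theorem IV.1.** *For every network $\mathcal N$, the region $\mathcal T(\mathcal N)$ is closed under mixing.*

*Proof.* Let $(\underline\sigma,\underline R)$ be a mixture of $\mathcal T(\mathcal N)$ with jobs $t\in[N]$. If $N=0$, then $\underline R=0$ and there is nothing to prove. Otherwise, fix $\varepsilon,\delta>0$ and put $\gamma=\delta/(2\sum_tx_t)$ and $n_t=\lfloor x_tn\rfloor$. For large $n$, choose an $(\varepsilon/(2N),\underline\sigma^t+\gamma,\underline R^t-\gamma,n_t)$ code $\mathcal C_t$ for each $t$. Denote its message sets by $\mathcal M_{t,i}$.

Let $\mathcal M_i=[2^{(R_i-\delta)n}]$, and draw independent uniformly random functions $f_{t,i}:\mathcal M_i\to\mathcal M_{t,i}$. Code $\mathcal C_t$ is run on the messages $f_{t,i}(m_i)$, $i\in[k]$. Every node holding $m_i$ can compute these values.

The schedule has one phase for each level set $A_\lambda$ of $\underline\sigma$. In phase $\lambda$, the codes are resumed one after another, and $\mathcal C_t$ runs until it has made a total of
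$$\left\lfloor\big(\sigma^t(A_\lambda\cap B_t)+\gamma\big)n_t\right\rfloor$$
steps. Each code uses only the outputs from its own steps. By (2), phase $\lambda$ ends by time $(\sigma(A_\lambda)+\delta)n$.

Averaged over the random functions, the messages fed to any one code are independent and uniform. The channel is memoryless and the schedule is fixed, so each code has the same distribution as when it is run alone. Hence, with probability at least $1-\varepsilon/2$, all estimates produced by all the codes are correct.

Fix $d=(i,j)$. By the end of phase $\lambda(d)$, node $v_j$ has an estimate of $f_{t,i}(m_i)$ for every $t$ with $d\in B_t$. It outputs an element of $\mathcal M_i$ consistent with these estimates, if there is one. The probability that a second message has the same values as $m_i$ under all these functions is at most
$$\frac{|\mathcal M_i|-1}{\prod_{t:\,d\in B_t}|\mathcal M_{t,i}|}.$$
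By (3), the denominator is at least $2^{(R_i-\delta/2)n-O(1)}$, so this probability tends to zero. For large $n$, the total error is thus at most $\varepsilon$ on average, and hence for some fixed choice of the functions. ∎

**• The network $\mathcal N_G$:** Let $G\subseteq\Omega$ be finite and nonempty. We want a network that achieves each $g=(\underline\sigma^g,\underline R^g)\in G$ and as little else as possible. In particular, the later part of the code for $g$ should be useless unless its earlier part has been run. A memoryless channel cannot record what has been run, so we enforce this through chains of relays.

Let $s_{g,1}<\dots<s_{g,L_g}$ be the distinct entries of $\underline\sigma^g$. Put $s_{g,0}=0$ and $\Delta_{g,r}=s_{g,r}-s_{g,r-1}$. A pair $(g,r)$ with $r\in[L_g]$ is a *stage*. Define $r(g,d)$ by $\sigma^g_d=s_{g,r(g,d)}$. Fix a positive integer $b$ with $b\ge R^g_i/\Delta_{g,r}$ for all $i,g,r$.

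- **Nodes:** Besides the receivers named in $D$, there is a controller, a source $u_i$ for each message, and a relay $u_{i,g,r}$ for each message and stage. Source $u_i$ holds $m_i$, and no other node holds a message. We write $u_{i,g,0}=u_i$.
- **Controller:** At each step, the controller selects one stage.
- **Links:** At each step, link $(i,g,r)$ takes a $b$-bit packet from $u_{i,g,r-1}$ and tosses an independent coin with success probability $R^g_i/(b\Delta_{g,r})$. It outputs the packet if stage $(g,r)$ is selected and the coin succeeds. Otherwise it outputs $\perp$.
- **Outputs:** The output of link $(i,g,r)$ is heard by $u_{i,g,r}$, and by each $v_j$ for which $d=(i,j)$ is a demand with $r(g,d)=r$.

There are no other inputs or outputs. In particular, the controller hears nothing, so in any code it follows a fixed schedule.

**Theorem IV.2.** *For every nonempty finite $G\subseteq\Omega$,*
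$$\mathcal T(\mathcal N_G)=\operatorname{mix}(G).$$

*Proof.* To achieve $g\in G$, select the stages $(g,1),\dots,(g,L_g)$ in order, giving stage $(g,r)$ a total of $\lfloor\Delta_{g,r}n\rfloor$ steps. During that stage, link $(i,g,r)$ is an erasure channel of capacity $R_i^g/\Delta_{g,r}$. Each relay can therefore decode and forward a message of rate $R_i^g-\delta$, and demand $d$ is met by time $\sigma^g_dn$. Thus $G\subseteq\mathcal T(\mathcal N_G)$, and Theorem IV.1 gives $\operatorname{mix}(G)\subseteq\mathcal T(\mathcal N_G)$.

Conversely, let $(\underline\sigma,\underline R)\in\mathcal T(\mathcal N_G)$ have level sets $A_\lambda$. Take $(\varepsilon_n,\underline\sigma+\delta_n,\underline R-\delta_n,n)$ codes with $\varepsilon_n,\delta_n\to0$. Let $N_{g,r,\lambda}$ count the selections of stage $(g,r)$ among the first $\tau_\lambda=\lfloor(\sigma(A_\lambda)+\delta_n)n\rfloor$ steps. Pass to a subsequence on which every $N_{g,r,\lambda}/n$ has a limit $\nu_{g,r,\lambda}$, and set
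$$z_{g,r,\lambda}=\min_{1\le r'\le r}\frac{\nu_{g,r',\lambda}}{\Delta_{g,r'}},\qquad \phi_{g,d}=z_{g,r(g,d),\lambda(d)}.$$
The quantity $z_{g,r,\lambda}$ is nonincreasing in $r$ and nondecreasing in $\lambda$. Since one stage is selected per step,
$$\sum_{g,r}\Delta_{g,r}z_{g,r,\lambda}\le\sum_{g,r}\nu_{g,r,\lambda}\le\sigma(A_\lambda). \tag{4}$$

We next apply a cut-set argument. Fix $d=(i,j)$ and $\lambda=\lambda(d)$. For each $g$, let $r_g\le r(g,d)$ attain the minimum defining $\phi_{g,d}$, and call $(i,g,r_g)$ a *cut link*. Let $\mathbf Z$ consist of all the coins and all messages other than $m_i$. It is independent of $m_i$.

Given $\mathbf Z$, the outputs of links belonging to other messages are fixed. Moreover, the outputs of a cut link up to time $\tau_\lambda$ determine those of all later links in its chain up to that time. Hence the observations $\mathbf Y$ of $v_j$ up to time $\tau_\lambda$ are a function of $\mathbf Z$ and the packets delivered on cut links. The delivery times are determined by $\mathbf Z$, and each packet has $b$ bits. Therefore
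$$I(m_i;\mathbf Y)\le I(m_i;\mathbf Y|\mathbf Z)\le H(\mathbf Y|\mathbf Z)\le\sum_gN_{g,r_g,\lambda}\frac{R^g_i}{\Delta_{g,r_g}}.$$
Applying Fano's inequality and passing to the limit gives
$$R_d\le\sum_g\phi_{g,d}R^g_d. \tag{5}$$

It remains to extract jobs. For $\theta>0$, let $B_{g,\theta}=\{d:\phi_{g,d}>\theta\}$. For nonempty $B$, let $x_{g,B}$ be the Lebesgue measure of $\{\theta>0:B_{g,\theta}=B\}$. Take the job $(x_{g,B},B,g)$ whenever $x_{g,B}>0$. We have $\sum_{B\ni d}x_{g,B}=\phi_{g,d}$, so (5) is exactly (3).

To check (2), note that
$$\sigma^g(A_\lambda\cap B_{g,\theta})=\sum_r\Delta_{g,r}\,\mathbf 1\big[r(g,d)\ge r\text{ for some }d\in A_\lambda\cap B_{g,\theta}\big].$$
Any $d$ that makes the indicator equal to one satisfies $\theta<\phi_{g,d}\le z_{g,r,\lambda}$, by the monotonicity of $z$. Integrating over $\theta$ and using (4), we obtain
$$\sum_{g,B}x_{g,B}\,\sigma^g(A_\lambda\cap B)\le\sum_{g,r}\Delta_{g,r}z_{g,r,\lambda}\le\sigma(A_\lambda).$$
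Thus $(\underline\sigma,\underline R)\in\operatorname{mix}(G)$. ∎

**Remark IV.1.** Suppose that all we know about a network is that it achieves the points of $G$. By Theorems IV.1 and IV.2, the points that must also be achievable are exactly those of $\operatorname{mix}(G)$. For a given point, membership is the linear program (2)–(3), with one variable for each pair $(g,B)$.

**• The characterization:** Convex sets are described by linear inequalities. The corresponding inequalities for mixing are as follows. For nonnegative weights $(w_d)_{d\in D}$ and $(q_A)_{\emptyset\ne A\subseteq D}$, let $\mathcal H(w,q)$ be the set of points of $\Omega$ satisfying
$$\sum_{d\in B}w_dR_d\le\sum_Aq_A\,\sigma(A\cap B)\quad\text{for all }B\subseteq D. \tag{6}$$

**Claim IV.1.** *Each $\mathcal H(w,q)$ is closed under mixing. Conversely, suppose $U$ is closed and closed under mixing, and $(\underline\sigma,\underline R)\in\Omega\setminus U$. Then some $\mathcal H(w,q)$ contains $U$ and has*
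$$\sum_dw_dR_d>\sum_Aq_A\sigma(A).$$

*Proof.* For a mixture of $\mathcal H(w,q)$, apply (3), (6) and (2) in turn:
$$\begin{aligned}\sum_{d\in B}w_dR_d&\le\sum_tx_t\sum_{d\in B\cap B_t}w_dR^t_d\\&\le\sum_Aq_A\sum_tx_t\,\sigma^t(A\cap B\cap B_t)\le\sum_Aq_A\,\sigma(A\cap B).\end{aligned}$$

For the converse, let $\mathcal K$ be the set of real vectors $((a_A)_{A\ne\emptyset},(b_d)_d)$ for which some finite family of jobs from $U$ satisfies
$$a_A\ge\sum_tx_t\,\sigma^t(A\cap B_t),\qquad b_d\le\sum_{t:\,d\in B_t}x_tR_d^t$$
for all $A$ and $d$. This is a convex cone.

Suppose the vector $((\sigma(A))_A,(R_d)_d)$ lay in the closure of $\mathcal K$. Then $(\underline\sigma+\delta,(\underline R-\delta)^+)$ would be a mixture of $U$ for every $\delta>0$. The two closure properties of $U$ would give $(\underline\sigma,\underline R)\in U$, a contradiction.

Hence some linear functional $\sum_Aq_Aa_A-\sum_dw_db_d$ is negative at this vector and nonnegative on $\mathcal K$. The weights are nonnegative, since $\mathcal K$ is preserved by increasing any $a_A$ or decreasing any $b_d$. Evaluating the functional on the single job $(1,B,g)$ gives (6) for every $g\in U$. ∎

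The next claim needs some care because ratios between decoding times are unbounded.

**Claim IV.2.** *Let $U$ have bounded throughput and be closed under mixing. For every $\eta>0$, there is a nonempty finite $G\subseteq U$ with $(1+\eta)\star U\subseteq\operatorname{mix}(G)$.*

*Proof.* Choose $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)\le1+\eta$. The set $U$ is invariant under positive scaling. Let $I$ be the set of indices $i$ for which $R_i>0$ somewhere on $U$. For each $i\in I$, choose $g_i\in U$ whose $i$th rate is 1. Let $\beta\geq 0$ bound all decoding times of these points, and put $\rho=\theta^K/(1+k\beta)$.

For each nonempty $B\subseteq D$, the set
$$P_B=\{(\sigma_d,R_d)_{d\in B}:(\underline\sigma,\underline R)\in U,\ \sigma(B)=1\}$$
is nonempty and bounded. Choose finitely many points of $U$ whose restrictions to $B$ form a $\rho$-net of $P_B$ in the maximum norm. Let $G$ consist of all these points and the $g_i$.

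Now take $(\underline\sigma,\underline R)\in U$ and sort the demands by decoding time. Cut the list between two neighbors whenever the smaller time is less than $\theta$ times the larger. This partitions $D$ into *clusters*.

Consider a cluster $B$ and put $s=\sigma(B)$. Every $d\in B$ has $\sigma_d\ge\theta^{K-1}s$. By the choice of the net, some $g\in G$ satisfies
$$|s\sigma_d^g-\sigma_d|\le\rho s,\qquad|sR_d^g-R_d|\le\rho s\qquad(d\in B).$$
Use the job $(s,B,g)$ and the jobs $(\rho s,B,g_i)$ for $i\in I$. They give (3) on $B$, since rates with index outside $I$ are zero. Their contribution to the left side of (2) is zero if $A\cap B=\emptyset$. Otherwise it is at most
$$\sigma(A\cap B)+\rho s(1+k\beta)\le(1+\theta)\,\sigma(A\cap B).$$

List the nonzero values $\sigma(A\cap B)$ over the clusters in decreasing order. Each is at most $\theta$ times the previous one, so their sum is at most $\sigma(A)/(1-\theta)$. Together, the jobs of all clusters satisfy (2) for the times $(1+\eta)\underline\sigma$. ∎

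We can now state the main result.

**Theorem IV.3.** *Fix a demand set $D$, and let $U\subseteq\Omega$ be closed and have bounded throughput. The following are equivalent.*

*(a) For every $\eta>0$, there is a finite-alphabet network $\mathcal N$ with demand set $D$ such that*
$$(1+\eta)\star U\subseteq\mathcal T(\mathcal N)\subseteq U.$$

*(b) $U$ is closed under mixing.*

*(c) $U$ is an intersection of sets of the form $\mathcal H(w,q)$.*

*Proof.* Claim IV.1 gives the equivalence of (b) and (c).

Assume (b), and take $G$ from Claim IV.2. By Theorem IV.2,
$$(1+\eta)\star U\subseteq\operatorname{mix}(G)=\mathcal T(\mathcal N_G)\subseteq\operatorname{mix}(U)=U.$$

Assume (a), and let $(\underline\sigma,\underline R)$ be a mixture of $U$. Then $((1+\eta)\underline\sigma,\underline R)$ is a mixture of $(1+\eta)\star U\subseteq\mathcal T(\mathcal N)$. By Theorem IV.1 it lies in $\mathcal T(\mathcal N)$, and so in $U$. Letting $\eta\to0$ proves (b). ∎

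## V. The distance from convexity

We now determine the slowdown needed to restore convexity. The upper bounds rest on the following consequence of Claim IV.1.

**Claim V.1.** *Let $(\underline\sigma^*,\underline R)\in\Omega\setminus\mathcal T(\mathcal N)$. There is a probability vector $(p_d)_{d\in D}$, vanishing wherever $R_d=0$, such that every $\underline\sigma\in\Sigma_{\underline R}(\mathcal N)$ and every nonempty $B\subseteq D$ satisfy*
$$\sum_{d\in B}p_d<\max_{d\in B}\frac{\sigma_d}{\sigma^*_d}. \tag{7}$$

*Proof.* Apply Claim IV.1 to $U=\mathcal T(\mathcal N)$. Scale the weights so that the numbers $p_d=w_dR_d$ sum to one. Then $\sum_Aq_A\sigma^*(A)<1$. Now combine (6) with
$$\sigma(A\cap B)\le\sigma^*(A)\max_{d\in B}\frac{\sigma_d}{\sigma_d^*}.\qquad∎$$

The lower bounds use a *shared-link network* $\mathcal N^*$, defined for any demand set. Each message has its own source, which hears nothing. At each step, a controller with no messages or observations selects a demand $(i,j)$. One bit then passes from the source of $m_i$ to $v_j$, and to no other node.

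By Fano's inequality, the controller's fixed schedule must give demand $d$ at least $R_dn-o(n)$ steps before its deadline. Conversely, the demands can be served in deadline order. Thus
$$\mathcal T(\mathcal N^*)=\Big\{(\underline\sigma,\underline R)\in\Omega:\sum_{d\in A}R_d\le\sigma(A)\text{ for all }A\subseteq D\Big\}. \tag{8}$$

**Theorem V.1.** *Let $c_K=2K/(K+1)$. For every network $\mathcal N$ with $K$ demands and every rate vector $\underline R$,*
$$c_K\cdot\operatorname{conv}\Sigma_{\underline R}(\mathcal N)\subseteq\Sigma_{\underline R}(\mathcal N). \tag{9}$$
*Moreover,*
$$\Big(\sum_{i=1}^kc_{K_i}\Big)\star\operatorname{conv}\mathcal T(\mathcal N)\subseteq\mathcal T(\mathcal N). \tag{10}$$
*For every demand set, both constants are the smallest that are valid for all networks. In (9), this remains true if only midpoints of two points are considered.*

*Proof.* Let $\underline\sigma^*=c_K\sum_t\alpha_t\underline\sigma^t$, where $\underline\sigma^t\in\Sigma_{\underline R}$ and $(\alpha_t)$ is a probability vector. Suppose $\underline\sigma^*\notin\Sigma_{\underline R}$, and take $(p_d)$ from Claim V.1.

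For a fixed $t$, list the demands as $d_1,\dots,d_K$ in nondecreasing order of $\sigma^t_d/\sigma^*_d$. Applying (7) to each prefix of the list gives
$$\sum_dp_d\frac{\sigma_d^t}{\sigma_d^*}>\sum_{a=1}^Kp_{d_a}(p_{d_1}+\dots+p_{d_a})=\frac12\Big(1+\sum_dp_d^2\Big)\ge\frac1{c_K}.$$
The average of the left side with weights $\alpha_t$ is exactly $1/c_K$. This contradiction proves (9). Since $p_d$ vanishes when $R_d=0$, the argument also works for $\underline R\neq0$ with $K$ replaced by the number of demands of positive rate.

For (10), let $(\underline\sigma,\underline R)=\sum_t\alpha_t(\underline\sigma^t,\underline R^t)$ be a convex combination of points of $\mathcal T$. Fix $i$ with $R_i>0$, and let $\underline e_i$ be the $i$th unit vector. Whenever $R_i^t>0$, scaling and lowering rates shows that
$$(R_i/R_i^t)\,\underline\sigma^t\in\Sigma_{R_i\underline e_i}.$$
The average of these vectors with weights $\alpha_tR_i^t/R_i$ is at most $\underline\sigma$ in every coordinate. Hence $(c_{K_i}\underline\sigma,R_i\underline e_i)\in\mathcal T$. This also holds when $R_i=0$. Mixing these $k$ points, each with $x=1$ and $B=D$, proves (10).

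For optimality in (9), use $\mathcal N^*$ with all rates equal to 1. The times $(1,2,\dots,K)$ and $(K,\dots,2,1)$ are achievable. Every entry of their midpoint is $(K+1)/2$, whereas (8) requires $\sigma(D)\ge K$.

For optimality in (10), fix $\gamma>0$ and apply the same construction to $m_i$ alone. Give the other messages rate zero and their demands decoding time $\gamma$. Scale the midpoint by $2/(K_i+1)$, and add the resulting points over $i$. Since $\mathcal T(\mathcal N^*)$ is invariant under positive scaling, the sum lies in its convex hull. It has $\sigma(D)\le1+k\gamma$ and $\sum_dR_d=\sum_ic_{K_i}$. Apply (8) and let $\gamma\to0$. ∎

In static broadcasting, a receiver's performance is measured by its effective rate $R_d/\sigma_d$ [3], [4]. Averaging in these coordinates means taking harmonic means of decoding times. The worst-case slowdown is then unbounded.

**Theorem V.2.** *Let $\mathcal N$ have $K$ demands, let $\underline\sigma^t\in\Sigma_{\underline R}(\mathcal N)$, and let $(\alpha_t)$ be a finite probability vector. Define $\underline\sigma$ by $1/\sigma_d=\sum_t\alpha_t/\sigma_d^t$. For every $\gamma\in(0,1)$,*
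$$h\,\underline\sigma\in\Sigma_{\underline R}(\mathcal N),\qquad\text{where }h=\frac{1+\ln(K/\gamma)}{1-\gamma}.$$
*No factor below $\sum_{a=1}^K1/a$ is valid for all such networks. The optimal factor is therefore $\ln K+O(\ln\ln K)$ as $K\to\infty$.*

*Proof.* Suppose $\underline\sigma^*=h\underline\sigma\notin\Sigma_{\underline R}$, and take $(p_d)$ from Claim V.1. The set $D'=\{d:p_d\ge\gamma/K\}$ has probability at least $1-\gamma$.

For a fixed $t$, list $D'$ as $d_1,d_2,\dots$ in nondecreasing order of $\sigma_d^t/\sigma_d^*$, and put $P_a=p_{d_1}+\dots+p_{d_a}$. By (7) and the standard comparison with an integral,
$$\sum_{d\in D'}p_d\frac{\sigma^*_d}{\sigma_d^t}<\sum_a\frac{p_{d_a}}{P_a}\le1+\ln\frac1{P_1}\le1+\ln\frac K\gamma.$$
The average of the left side with weights $\alpha_t$ is at least $(1-\gamma)h$, a contradiction.

For the lower bound, use $\mathcal N^*$ with unit rates and the $K$ cyclic shifts of $(1,\dots,K)$, equally weighted. Every entry of their harmonic mean is $K/\sum_a(1/a)$, while (8) requires a largest entry of at least $K$. The asymptotic statement follows with $\gamma=1/\ln K$. ∎

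## VI. Rateless codes gain at most a factor of two

A rateless code can choose among deadline codes at random, so it achieves the convex hull of $\Sigma_{\underline R}$. Theorem V.1 limits the gain from doing so. In a general rateless code, however, the decoding times may depend on noise that the transmitters never observe. We handle this by running many copies of the code at evenly spaced speeds.

**Theorem VI.1.** *For every network $\mathcal N$,*
$$2\star\mathcal T^{\rm rl}(\mathcal N)\subseteq\mathcal T(\mathcal N)\subseteq\mathcal T^{\rm rl}(\mathcal N).$$
*No constant smaller than 2 is valid for all networks.*

*Proof.* The second inclusion is immediate. For the first, let $(\underline\sigma,\underline R)\in\mathcal T^{\rm rl}(\mathcal N)$. Fix $\varepsilon\in(0,1/4)$, $\delta>0$ and a positive integer $L$. For large $n_0$, take a rateless code with error at most $\varepsilon$, message sets $\mathcal M_i^0=[2^{(R_i-\delta)n_0}]$, and
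$$\mathbb E\,\mathbf T_d\le\mu_d:=(\sigma_d+\delta)n_0.$$

We run $NL$ copies of this code, with $N$ copies at each *speed* $h\in[L]$. Time is divided into rounds. In each round, the copies take turns in a fixed order, and a copy of speed $h$ makes $h$ steps. A round thus takes $NL(L+1)/2$ channel uses.

Give every element of a new message set $\mathcal M_i$ an independent uniform codeword in $(\mathcal M_i^0)^{NL}$. Each copy carries one symbol of the codeword of $m_i$, for every $i$, and has its own common randomness. Averaged over the codewords, the copies are independent runs of the rateless code.

Demand $d=(i,j)$ is decoded after $\rho_d=\lceil2\mu_d/L\rceil$ rounds, when a copy of speed $h$ has made $h\rho_d$ steps. We have
$$\sum_{h=1}^L\Pr[\mathbf T_d>h\rho_d]\le\frac{\mathbb E\,\mathbf T_d}{\rho_d}\le\frac L2.$$
The expected number of copies that have produced a correct estimate for $d$ is therefore at least $(\frac12-\varepsilon)NL$. By the law of large numbers, with probability tending to one as $N\to\infty$, this number is at least $a=(\frac12-2\varepsilon)NL$.

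Node $v_j$ outputs a message whose codeword agrees with at least $a$ of the available estimates, if there is one. The codewords of messages that were not sent are independent of these estimates. The probability that any of them qualifies is at most
$$(|\mathcal M_i|-1)\,2^{NL}\,|\mathcal M_i^0|^{-a}.$$
This tends to zero if $|\mathcal M_i|=1$ or $\log|\mathcal M_i|\le a\log|\mathcal M_i^0|-2NL$. A union bound covers all demands. By averaging, we may fix the codewords and the common randomness.

Put $n=NLn_0/2$. Since $\log|\mathcal M_i^0|\ge(R_i-\delta)n_0-1$, we obtain deterministic codes with vanishing error, rates
$$(1-4\varepsilon)(R_i-\delta)-\frac5{n_0},$$
and normalized decoding times at most
$$2(\sigma_d+\delta)\Big(1+\frac1L\Big)+\frac{L+1}{n_0}.$$
Consecutive values of $n$ differ by a constant, so these codes serve all large blocklengths with a vanishing change in the parameters. Let $n_0\to\infty$, then $L\to\infty$ and $\varepsilon,\delta\to0$. As $\mathcal T(\mathcal N)$ is closed, it contains $(2\underline\sigma,\underline R)$.

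For optimality, use $\mathcal N^*$ with unit rates, and let a common fair coin choose between the times $(1,\dots,K)$ and $(K,\dots,1)$. All expected times equal $(K+1)/2$. By (8), a slowdown of $2K/(K+1)$ is necessary, and this tends to 2. ∎

## VII. Broadcast channels do not suffice

The networks $\mathcal N_G$ use relays and a controller. For a single message, one might hope that broadcast channels already give every shape in Theorem IV.3. We show that this fails with two receivers.

Let
$$U=\{(\sigma_1,\sigma_2,R)\in\Omega:\ 2R\le\min(\sigma_1,\sigma_2),\ \ 3R\le\max(\sigma_1,\sigma_2)\}.$$
This is the intersection of the sets $\mathcal H(w,q)$ with $w=(2,0)$, $(0,2)$ and $(\frac32,\frac32)$, where $q_D=1$ and all other $q_A$ vanish. Hence $U$ is closed under mixing. Every point of $U$ is obtained from a point of $G=\{(2,3,1),(3,2,1)\}\subseteq U$ by scaling, postponing deadlines and lowering the rate. So $U=\operatorname{mix}(G)=\mathcal T(\mathcal N_G)$.

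Suppose a broadcast channel without feedback has a region $\mathcal T$ with $c\star U\subseteq\mathcal T\subseteq U$, where $1\le c<2$. The first inclusion gives $C_1,C_2>0$. The second then gives $C_1,C_2\le1/2$, since otherwise one receiver could obtain a unit-rate message before time 2.

Apply (1) to the point $(2c,3c,1)$. It yields an input distribution with
$$I(\mathbf x;\mathbf y_1)\ge\frac1{2c},\qquad I(\mathbf x;\mathbf y_2)\ge\frac{1-c/2}{2c}.$$
The point $(3c,2c,1)$ yields another with the two bounds exchanged. Mutual information is concave in the input distribution, so the average of the two distributions gives each receiver at least $(4-c)/(8c)$. Thus
$$\Big(1,1,\frac{4-c}{8c}\Big)\in\mathcal T\subseteq U.$$
This forces $(4-c)/(8c)\le1/3$, that is, $c\ge12/11$. Broadcast channels therefore cannot approximate $U$ in the sense of Theorem IV.3.

## VIII. Conclusions

Mixing plays the role for time-rate regions that time sharing plays for capacity regions. It describes their possible shapes up to an arbitrarily small slowdown, and it gives their exact worst-case distance from convexity. A related construction shows that expected decoding times and fixed deadlines differ by at most a factor of two.

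Our realization uses more relays as the approximation improves, and it relies on a shared medium. We have not determined the shapes that arise with a bounded number of nodes, or in networks of independent point-to-point links. For a fixed number of demands, our results place the optimal constant in Theorem VI.1 between $2K/(K+1)$ and 2.
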